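# Only the Kullback–Leibler Kernel-Guided Mutual Information Identifies Multiple Parents, and Estimating It Takes Exponentially Many Short Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel-guided mutual information (KG-MI) is a family of objectives, one for each convex function $f$, for teaching a multi-head attention layer the parents in a directed acyclic graph (DAG). Each training sequence has length $T$, uses $S$ symbols, and has its own random $K$-parent transition kernel. A learning guarantee needs the score to peak at the parents and to be estimable from data. We show that no $f$ meets both requirements with polynomially many sequences, unless $T$ is nearly the size of the whole kernel table.

First, for every $K\ge2$ and every $f$ other than a multiple of $x\log x$, all $K$ heads collapse onto one node on an open set of kernels. Second, estimating the remaining Kullback–Leibler (KL) score to constant accuracy requires $S^{-3}\exp(\Omega(\min\{S^{K+1}/T,\sqrt S\}))$ sequences, and so does locating its maximizer. This holds for unbounded computation, a known graph and a constant information gap. For known graphs the threshold $T\approx S^{K+1}$ is sharp up to logarithmic factors. On disjoint parent–child windows we also determine the exponential rate, which is $\exp(\Theta(S^2/T))$ for $S^{3/2}\le T\lesssim S^2/\log S$.

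## I. Introduction

Sequences often share a dependency structure even when their transition rules differ. Nichani, Damian and Lee [2] proved that a simplified transformer learns such a structure when each node has at most one parent. Cheng, Huang, Xiong, Liang and Tan [1] considered $K$ parents. They gave each head its own score, the $f$-KG-MI, and proved that gradient ascent concentrates each head on the maximizer of that score in polynomial time.

Their theorem assumes access to accurate estimates of the scores. They identify the maximizers with the parents only for the **KL divergence**, and they construct an estimator only for the **$\chi^2$-divergence**. Two questions therefore separate their result from a guarantee for learning from data.

(i) **Identification.** *Which other functions $f$ send the heads to the parents?* This is the open direction in the conclusion of [1].

(ii) **Estimation.** *Can the KL score be estimated from polynomially many sequences of moderate length?* It involves only $S\times S$ tables, so one might expect the necessary length to have an exponent independent of $K$.

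### A. Main contributions

1. **Uniqueness of the KL divergence.** Every other nonzero $f$ causes complete head collapse on an open set of kernels, for every $K\ge2$ and $S\ge2$ (Theorem IV.1). The function $f$ cannot be tuned for speed without losing worst-case correctness.

2. **An exponential lower bound.** If $T\le S^{K+1-\delta}$ with $0<\delta\le1/2$, the KL score requires $\exp(\Omega(S^\delta))$ sequences (Theorem IV.2). The bound covers the score of a true edge. It also covers the optimal attention pattern, so a different training algorithm cannot avoid it.

3. **Matching upper bounds.** For a known graph with $S^{K+1}\,\mathrm{polylog}\,S$ non-root nodes, polylogarithmically many sequences suffice (Theorem IV.3). On disjoint windows, where the KL score always identifies the parents, we find the exact exponential order (Theorem IV.4).

### B. Related Works

**Learning Graph Structure with Transformers.** The model and objective come from [1], which builds on [2]. For one parent, a $\chi^2$-type score does identify the graph [2]. The estimator in [1, Lemma C.1] is stated for lengths polynomial in $S$, with an exponent independent of $K$. Theorem IV.2 rules out a KL analogue.

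**Characterizations of the Logarithm.** The logarithm is the only smooth local proper scoring rule on three or more outcomes [3], [4]. Theorem IV.1 adapts the first-order argument behind that fact. Here the score depends on a likelihood ratio, the marginals are fixed, and all competing tables must come from one stationary kernel.

**Estimating Information Measures.** For a single distribution on $d$ symbols, entropy estimation takes $\Theta(d/\log d)$ samples [5]–[7]. For a single reversible Markov chain with suitable mixing, the entropy rate takes length $\Theta(S^2/\log S)$ [8]. A logarithmic benefit from many independent individuals appears for populations of coins [9].

Our lower bound uses moment matching as in [6], [7], with a variant of Špalek's dual polynomial [10]. The estimator in Theorem IV.4 uses the smoothing of Orlitsky, Suresh and Wu [11]. The new ingredient is a $(2K+1)$-node graph that makes a pairwise score depend on rarely visited rows of the kernel. It raises the threshold from $S^2$ to $S^{K+1}$, and the bound persists for exponentially many sequences.

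## II. Problem Formulation

### A. Data Model

**Graph Structure.** The nodes are $1,\dots,T$. Each node is a root or has $K$ parents $p(i)^1<\dots<p(i)^K<i$. A *window* consists of $K$ roots and their common child. A *window DAG* is a disjoint union of consecutive windows. Throughout, $K\ge2$ is fixed, and constants may depend on it.

**Transition Kernels.** A positive kernel $\pi(y\mid x)$, with $x\in[S]^K$, defines an order-$K$ Markov chain. Let $M_\pi$ be its stationary law on $K$-tuples and $\mu_\pi$ its one-symbol marginal. The marginal kernel $\pi^\ell$ is the conditional law of $y$ given $x_\ell$ under $M_\pi(x)\pi(y\mid x)$. Following [1], we require $\pi^1,\dots,\pi^K$ to be distinct.

**Generation of Random Sequences.** Each of $N$ independent sequences draws its own kernel $\pi$ from an unknown prior. Given $\pi$, the roots come in independent blocks with law $M_\pi$, and any single roots have law $\mu_\pi$. Each non-root is drawn from $\pi$ given its parents. Our lower bounds also allow the labelled example appended in [1, App. C], namely $K$ uniform symbols and their child.

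We use the two regularity conditions of [1, Lemma C.1]. A prior is *$\gamma$-positive* if all its kernels have entries at least $\gamma/S$. A DAG is *$L$-bounded* if every node has at most $L$ nodes at each finite undirected distance from it.

### B. Objective Function

Given $\pi$ and $j<i$, let $P_{ij}(s,s')=\mathbb P(S_j=s,S_i=s'\mid\pi)$, with marginals $P_j$ and $P_i$. For convex $f$ with $f(1)=0$, put $g(x)=f(x)/x$. The $f$-KG-MI is

$$
\tilde I_f^\ell(S_i;S_j)=\mathbb E_\pi\,\Phi^\ell_{ij}(\pi),\qquad 
\Phi^\ell_{ij}(\pi)=\sum_{s,s'}P_j(s)\pi^\ell(s'\mid s)\,g\!\left(\frac{P_{ij}(s,s')}{P_j(s)P_i(s')}\right).
$$

The KL score has $g=\log$. Training maximizes $\sum_{\ell,i,j}\tilde I_f^\ell(S_i;S_j)\,\mathbf{attn}^\ell_{j,i}$, where each $\mathbf{attn}^\ell_{\cdot,i}$ is a softmax over $j<i$.

Let $j(i)^{\ell,*}$ be the maximizer of head $\ell$'s score at node $i$. The *information gap* $\Delta$ is the smallest difference between the best and second-best score, over all heads and non-root nodes. Given estimates with error below $\Delta/4$, gradient ascent concentrates head $\ell$ on $j(i)^{\ell,*}$ [1, Thm. IV.2]. The availability of such estimates is Assumption III.1 of [1].

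## III. Construction of the Hard Instances

### A. Preliminaries

Three facts follow directly from the definitions.

- **Window laws.** Let $W$ be a positive law on $(K+1)$-tuples whose first $K$ and last $K$ coordinates have the same law $M$. Then $\pi=W/M$ has $M_\pi=M$.
- **Products.** For a product kernel on a product alphabet, the two coordinate sequences are independent given the kernel. The KL score is the sum of their scores.
- **Splitting.** Replacing a symbol by several equally likely copies, which the kernel treats identically, changes no score.

Choose a prime $q\in[S/4,S/2]$ with $q>K$. We work on $\{\pm1\}\times\mathbb Z_q$ and then split $S-2q$ symbols in two. The two coordinates are called the *sign* and the *label*.

### B. Graph and Kernels

**The Graph $\mathcal G_T$.** Nodes $1,\dots,K$ are roots. The *siblings* $K+1,\dots,2K$ all have these roots as parents. The node $i_*=2K+1$ has the siblings as parents. The remaining nodes form $n\ge0$ disjoint windows, so $T=2K+1+n(K+1)$. This graph is $2K$-bounded and has at least $T/(K+1)$ non-roots.

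**Signs.** For small constants $\rho,\zeta>0$, let $\rho_\ell=\rho(1+\ell\zeta)$. The sign kernel is the same in every sequence and has window law

$$
W(\sigma)=2^{-K-1}\Big(1+\sum_{1\le a<a'\le K+1}\rho_{K+1-(a'-a)}\,\sigma_a\sigma_{a'}\Big).\tag{1}
$$

Parent $\ell$ has correlation $\rho_\ell$ with the child, so the marginal kernels are distinct.

**Labels.** Let $U$ be a nonnegative $q\times q$ matrix with row means $U_{s\bullet}$ and column means $U_{\bullet y}$. Call $U$ *admissible* if all these means are at most $1/4$. For a small constant $\beta\le1/5$, define

$$
\pi_U(y\mid x)=\beta\,\mathbb 1\{y=x_1+\dots+x_K\}+\frac{1-\beta}{q}\big(1+H_U(x,y)\big),\tag{2}
$$

$$
H_U(x,y)=\mathbb 1\{x_2=\dots=x_K\}\Big(\mathbb 1\{x_1=x_K\}-\frac1q\Big)\big(U_{x_Ky}-U_{x_K\bullet}\big).
$$

The function $H_U$ sums to zero over $y$ and over $x_1$, and admissibility gives $H_U\ge-1/4$. Hence $\pi_U$ is a kernel with entries at least $1/(2q)$ and a uniform stationary law. For small $\rho$, the full kernel has entries at least $1/(8S)$.

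The matrix $U$ matters mainly when all $K$ parents carry the same label. In a window this has probability $q^{1-K}$. At $i_*$ it has probability at least $\beta^K$, because all siblings may output the same sum. Thus $U$ has a constant effect on the scores at $i_*$, while the rest of the sequence rarely reveals it.

### C. Priors

**Lemma III.1 (Moment Matching).** There are absolute constants $c_0>0$ and $C_0\ge1$ such that, for every integer $k\ge1$, some random variables $V_0,V_1\in[0,k^2]$ satisfy:

1. $\mathbb EV_0^m=\mathbb EV_1^m$ for $0\le m\le k$;
2. $\mathbb E[V_\nu e^{V_\nu/(2k)}]\le C_0$ for $\nu=0,1$;
3. for all $a\in(0,1]$, with $\varphi(x)=x\log x$,
$$\mathbb E\log(a+V_0)-\mathbb E\log(a+V_1)\ge c_0,\qquad \mathbb E\varphi(a+V_1)-\mathbb E\varphi(a+V_0)\ge c_0 .$$

Fix $1\le k\le\sqrt q$, and set $b=\beta^K(1-\beta)$ and $\kappa=1/(16C_0)$. Under the prior $\mathsf P_\nu$, the entries of $U$ are independent copies of

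$$
\xi V_\nu/b,\qquad \xi\sim\mathrm{Bernoulli}(\kappa b)\text{ independent of }V_\nu .\tag{3}
$$

If $U$ is not admissible, the kernel uses the zero matrix instead.

## IV. Main Theorems

All proofs are in the appendices.

### A. Uniqueness of the KL Divergence

**Theorem IV.1 (Head Collapse).** Let $K,S\ge2$, and consider any DAG whose first $K+1$ nodes form a window. Let $f:(0,\infty)\to\mathbb R$ be convex, with $f(1)=0$, and not a multiple of $x\log x$. There are an index $m\in[K]$ and a nonempty open set of positive kernels with distinct marginal kernels such that, for every prior on that set,

$$
\tilde I_f^\ell(S_{K+1};S_m)>\tilde I_f^\ell(S_{K+1};S_j)\qquad\text{for all }\ell\in[K],\ j\in[K]\setminus\{m\}.
$$

**All heads choose one parent.** Training therefore misses the other $K-1$ parents. For KL, head $\ell$ prefers parent $\ell$ to parent $j$ in a window by $\mathbb E\,D_{\rm KL}(\mu_\pi\pi^\ell\,\|\,\mu_\pi\pi^j)>0$, as observed in [1]. So the positive multiples of $x\log x$ are exactly the functions that always identify the parents in a window. From now on, all scores are KL scores.

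### B. Sample Complexity of the KL Score

**Theorem IV.2 (Exponential Lower Bound).** There are $c,\Delta_0,S_0>0$, depending only on $K$, with the following property. For every $S\ge S_0$ and every graph $\mathcal G_T$, there is a pair of priors $\mathsf P_0,\mathsf P_1$ of each of the following types.

(a) Under both priors, $j(i)^{\ell,*}=p(i)^\ell$ for all non-roots $i$ and all $\ell$. For each $\ell$, the two values of $\tilde I^\ell_{\rm KL}(S_{i_*};S_{p(i_*)^\ell})$ differ by more than either prior's information gap.

(b) Under $\mathsf P_0$, $j(i)^{\ell,*}=p(i)^\ell$ for all non-roots $i$ and all $\ell$. Under $\mathsf P_1$, every head at $i_*$ is maximized by node $K$, which is not a parent of $i_*$.

All these priors are $\frac18$-positive and have distinct marginal kernels and $\Delta\ge\Delta_0$. Within each pair, the total variation distance between the laws of $N$ sequences is at most

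$$
N S^3\exp\!\big(-c\min\{S^{K+1}/T,\ \sqrt S\}\big).\tag{4}
$$

**Accurate estimates are unavailable.** If (4) is at most $1/3$, every test between the priors errs with probability at least $1/3$ under one of them. By (a), estimates with error below $\Delta/4$ would provide such a test. Polynomially many sequences in $S$ therefore require $T=\Omega(S^{K+1}/\log S)$.

**The optimal attention pattern is unavailable too.** By (b), the same bound applies to any procedure that puts more than half of a head's attention on $j(i_*)^{\ell,*}$.

Part (b) also shows that the KL identification statement [1, Thm. IV.3] needs a restriction on the graph. Its proof takes the law of a parent and its child to be $\mu_\pi\pi^\ell$. This holds in windows but fails at $i_*$. Part (a) shows that the lower bound survives a promise that KL identifies the graph.

**The graph itself is easy to learn.** By Appendix C, a non-root has sign correlation at least $\rho-O(\rho^2)$ with its parents and $O(\rho^2)$ with its other predecessors. A root is correlated with fewer than $K$ predecessors. Thresholding empirical correlations thus recovers $\mathcal G_T$ from $O(\log T)$ sequences. The exponential cost comes from the objective.

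### C. Tightness

The estimators in this subsection know the graph but not the prior. The lower bounds hold in the same setting.

**Theorem IV.3 (Long Sequences).** Fix $\gamma$ and $L$, and let $0<\epsilon<1/2$. There is $C=C(K,\gamma,L)$ such that the following holds. If an $L$-bounded DAG has at least $CS^{K+1}\epsilon^{-2}\log^7(S/\epsilon)$ non-roots, then $C\epsilon^{-2}\log^2S\,\log T$ sequences suffice to estimate all KL scores within $\epsilon$. The success probability is at least $1-1/T$ under every $\gamma$-positive prior.

**Theorem IV.4 (Window DAGs).** Fix $0<\gamma\le1/8$ and a sufficiently small $\epsilon>0$. On the window DAG with $T$ nodes, let $N^*$ be the least number of sequences from which all KL scores can be estimated within $\epsilon$, with probability $3/4$, under every $\gamma$-positive prior. There is $c>0$ such that, for large $S$,

$$
\log N^*=\Theta(S^2/T)\qquad\text{whenever}\qquad S^{3/2}\le T\le cS^2/\log S .
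$$

For $T<S^{3/2}$, we have $\log N^*=\Omega(\sqrt S)$.

## V. Conclusion

With two or more parents, only the KL member of the KG-MI family always avoids head collapse in a window. In the worst case, estimating it from polynomially many sequences requires each sequence to be almost long enough to reveal its whole kernel. The logarithmic factors in this threshold remain open, as does the exact exponential rate below it for general DAGs.

## Appendix A: Proof of Theorem IV.1

**A family of kernels.** By splitting, it suffices to find one binary kernel with the stated strict inequalities. They persist on a neighborhood by continuity, as does distinctness of the marginal kernels, and they survive averaging over a prior.

Let $p>0$ and $z_1,\dots,z_K>0$. Define a law on $\{0,1\}^{K+1}$ through the moments $m_A=\mathbb P(X_a=1\text{ for all }a\in A)$:

$$
m_{\{a,a'\}}=p^2z_{K+1-(a'-a)}\quad(a<a'),\qquad m_A=p^{|A|}\quad(|A|\ne2).
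$$

By inclusion–exclusion, the atom with ones exactly on $A$ has mass $m_A(1+O(p))$. This is positive for small $p$, locally uniformly in the $z_\ell$. The moments are translation invariant, so this is a window law.

Put $\omega=p/(1-p)$. On the cells $(11,10,01,00)$, define

$$
P_z=(p^2z,\ p-p^2z,\ p-p^2z,\ 1-2p+p^2z).
$$

Its ratio to the product of its marginals is

$$
R_z=\big(z,\ 1-(z-1)\omega,\ 1-(z-1)\omega,\ 1+(z-1)\omega^2\big).
$$

Parent $\ell$ and the child have law $P_{z_\ell}$. So head $\ell$ gives parent $j$ the score $F(z_\ell,z_j)$, where $F(z,z')=\sum_cP_z(c)\,g(R_{z'}(c))$.

**The first-order condition.** The function $\psi(x)=xg'(x)=f'(x)-f(x)/x$ is defined outside a countable set and has finite one-sided limits everywhere. If it is defined at all entries of $R_z$, then $\partial_{z'}F(z,z')|_{z'=z}=p^2D(z,\omega)$, where

$$
D(z,\omega)=\psi(z)-2\psi\big(1-(z-1)\omega\big)+\psi\big(1+(z-1)\omega^2\big).
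$$

Suppose that, for each differentiability point $z\neq1$, $D(z,\omega)$ vanishes at all sufficiently small $\omega$ where it is defined. Letting $\omega\downarrow0$ gives

$$
\psi(z)=2\psi(1^-)-\psi(1^+)\quad(z>1),\qquad \psi(z)=2\psi(1^+)-\psi(1^-)\quad(z<1).
$$

Letting $z\downarrow1$ gives $\psi(1^+)=\psi(1^-)$, so $\psi$ is constant. Since $g$ is locally Lipschitz and $g(1)=0$, it is a multiple of $\log x$. This contradicts the hypothesis.

**Collapse.** Hence $D(z,\omega)\ne0$ for some $z$ and arbitrarily small $\omega$. Fix such a pair for which the window law with all $z_\ell=z$ is positive. The one-sided derivatives of a convex function are continuous at its points of differentiability. So there is an interval $I\ni z$ on which all the functions $F(z'',\cdot)$, $z''\in I$, are strictly monotone in the same direction.

Choose distinct $z_1,\dots,z_K\in I$ close to $z$. Either every head strictly prefers the largest $z_j$, or every head strictly prefers the smallest. ∎

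## Appendix B: Proof of Lemma III.1

Let $X=\{0,\frac13,\frac23\}\cup\{1,4,\dots,k^2\}$. Define weights $w_v$ by the partial fraction expansion

$$
G(t):=\frac1t\prod_{u\in X\setminus\{0\}}\frac1{1+t/u}=\sum_{v\in X}\frac{w_v}{t+v}.
$$

Since $G(t)=O(t^{-k-3})$ at infinity, $\sum_vw_vv^m=0$ for $0\le m\le k+1$. Also $w_0=1$, and $|w_v|=\prod_{u\ne0,v}u/|u-v|$ for $v\ne0$. Consequently,

$$
|w_{j^2}|=\frac{2\,(k!)^2}{(k-j)!\,(k+j)!}\cdot\frac{2/9}{(j^2-\frac13)(j^2-\frac23)}\le 2j^{-4}e^{-j^2/(2k)}.
$$

The weights at $\frac13$ and $\frac23$ have absolute value at most $2\prod_{j\ge1}(1-\frac2{3j^2})^{-1}<\infty$. So the positive and negative parts $w^+,w^-$ have a common mass $Z$, which lies between $1$ and an absolute constant. Let $V_1\sim w^+/Z$ and $V_0\sim w^-/Z$. Properties 1 and 2 follow.

The functions $\sum_vw_v\log(t+v)$ and $\sum_vw_v\varphi(t+v)$ vanish at infinity. The first has derivative $G$ and is the derivative of the second. The two differences in property 3 are therefore

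$$
\frac1Z\int_a^\infty G(t)\,dt\qquad\text{and}\qquad\frac1Z\int_a^\infty(t-a)G(t)\,dt .
$$

Since $\sum_{u\ne0}1/u<7$, we have $G(t)\ge e^{-7t}/t$. Both integrals are thus bounded below by positive absolute constants for $a\le1$. ∎

## Appendix C: Proof of Theorem IV.2

We choose $\zeta\le1/K$ small, then $\beta$ small, and then $S$ large. The value of $\rho$ will be of order $\sqrt b$. Terms $o(1)$ vanish as $q\to\infty$, uniformly in $T$ and $k\le\sqrt q$.

### A. Concentration of the Hidden Matrix

The entries (3) have the same mean $\bar u\le1/16$ under both priors. Property 2 of Lemma III.1, together with $e^x-1\le xe^x$ and $x\le e^x$, gives

$$
\mathbb E\,e^{bU_{sy}/(2k)}\le1+\frac b{32k},\qquad \mathbb E\,U_{sy}^2\le\frac k{4b}.
$$

By Markov's inequality, any $q$ independent entries, each drawn from either prior, satisfy

$$
\mathbb P(\text{their sum exceeds }q/8)\le e^{-qb/(32k)}.\tag{5}
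$$

So $U$ is admissible except with probability $e^{-\Omega(\sqrt q)}$. All logarithms below are $O(\log q)$, so the exceptional event contributes $o(1)$ to every score. By the second-moment bound, each row or column mean has expected distance $O(q^{-1/4})$ from $\bar u$.

### B. Indistinguishability

Take $k=\lfloor c'\min\{q^{K+1}/T,\sqrt q\}\rfloor$ for a small constant $c'$. If this is zero, take $k=1$. In that case (4) exceeds $1$ for small $c$, and there is nothing to prove in this step.

Change the laws of the $q^2$ entries from one prior to the other, one entry at a time. When changing entry $(s,y)$, condition on all the others, and let $U^\circ$ be the matrix with this entry set to zero. By (5), all row and column sums of $U^\circ$ are at most $q/8$, except with probability $2qe^{-qb/(32k)}$.

Assume this event. The entry has a value $u\le k^2/b\le q/8$, so the matrix is admissible for every possible $u$. The label kernel is then $\pi_{U^\circ}+u\dot\pi$, where

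$$
\sum_{y'}|\dot\pi(y'\mid x)|\le\frac2q\,\mathbb 1\{x_2=\dots=x_K=s\}\,\Big|\mathbb 1\{x_1=s\}-\frac1q\Big|.
$$

The right side is at most $2/q$, and its average over uniform $x$ is at most $4q^{-K-1}$.

The root laws do not depend on $u$. Hence the law of a sequence is a polynomial $\sum_mu^mD_m$ whose coefficients are signed measures. Each term of $D_m$ uses $\dot\pi$ at $m$ non-root nodes and a probability kernel at the others. Sum out the nodes in reverse order within each component. The $\ell_1$ norm of the term is at most the product of the following weights over its $m$ chosen nodes:

- $4q^{-K-1}$ for the child of a disjoint window;
- $2/q$ for a sibling, for $i_*$, or for the child in the labelled example.

Therefore $\|D_m\|_1\le\lambda^m/m!$, where $\lambda=4Tq^{-K-1}+2(K+2)/q$.

For small $c'$ we have $e\lambda k/b\le1/2$. The first $k$ moments of $u$ agree under the two priors. So this change moves the law by at most

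$$
\sum_{m>k}\frac{(\lambda k^2/b)^m}{m!}\le\sum_{m>k}\Big(\frac{e\lambda k}{b}\Big)^m\le2^{-k}.
$$

Summing over entries and sequences gives $Nq^2\big(2^{-k}+2qe^{-qb/(32k)}\big)$, which implies (4).

### C. Label Scores

Pairs in different components have score zero. Let $i$ be a non-root, and let $j<i$ lie in its component. The label of $j$ is uniform.

By (2), the $\ell_1$ distance between $\pi_U(\cdot\mid x)$ and $\pi_0(\cdot\mid x)$ is at most $1/q$ unless $x$ is constant. A uniform $x$ is constant with probability at most $1/q$. Under $\pi_0$, each single parent in a window is independent of the child, because $K\ge2$. Hence the weights $P_j\pi_U^\ell$ are within $O(1/q)$ of uniform in $\ell_1$. For every head, the label score given $U$ is then $J(P_{ij})+o(1)$, where

$$
J(P)=\frac1{q^2}\sum_{s,y}\log\big(q^2P(s,y)\big)-\frac1q\sum_y\log\Big(q\sum_sP(s,y)\Big).
$$

On arrays with entries at least $1/(2q^2)$, the function $J$ is $4$-Lipschitz in $\ell_1$.

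The following replacements change the joint law of a component by $O(1/q)$, and so change the scores by $o(1)$. At nodes other than $i_*$, use $\pi_0$. At $i_*$, use $\pi_0$ on nonconstant tuples, and use $\pi_0+(1-\beta)(U_{sy}-U_{s\bullet})/q$ on $(s,\dots,s)$. Let $\Sigma$ be the sum of the root labels. There are three cases.

**A root and a non-root.** The non-roots depend on the roots only through $\Sigma$, which is independent of any single root. The score is $o(1)$.

**Two siblings.** Their density relative to uniform is $1-\beta^2+\beta^2q\,\mathbb 1\{s=y\}$. The score is $\log(1-\beta^2)+o(1)$.

**A sibling and $i_*$.** Under $\pi_0$, each node outputs the sum of its parents with probability $\beta$ and a fresh uniform label otherwise. If all siblings and $i_*$ output sums, the pair is $(\Sigma,K\Sigma)$. In every other case the pair is uniform. This is immediate if $i_*$ or another sibling is fresh. If only the given sibling is fresh, with label $s$, then $i_*$ has label $s+(K-1)\Sigma$, which is uniform and independent of $s$.

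The siblings spell $(s,\dots,s)$ with probability $(\beta^K+O(1/q))/q$. So, up to $O(1/q)$ in $\ell_1$, the pair law is

$$
q^{-2}\big[1-\beta^{K+1}+\beta^{K+1}q\,\mathbb 1\{y=Ks\}+b(U_{sy}-U_{s\bullet})\big].
$$

The $q$ cells with $y=Ks$ contribute $o(1)$ to the first term of $J$. Concentration of the row and column means lets us replace $U_{s\bullet}$ by $\bar u$, and makes the second term $o(1)$ in expectation. The expected score under $\mathsf P_\nu$ is therefore $-\Lambda_\nu+o(1)$, where

$$
\Lambda_\nu=-\mathbb E\log(a+\xi V_\nu),\qquad a=1-\beta^{K+1}-b\bar u .
$$

Jensen's inequality gives $\Lambda_\nu\ge0$. Since $\beta^{K+1}\le b/4$, we also have $\Lambda_\nu\le-\log a\le b$. With $c_1=\kappa c_0$, Lemma III.1 yields

$$
0\le\Lambda_0,\qquad \Lambda_0+c_1b\le\Lambda_1\le b.\tag{6}
$$

### D. Sign Scores

By symmetry under a global flip, all signs are uniform. A pair with correlation $r=O(\rho)$ receives from head $\ell$ the score

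$$
\tfrac{1+\rho_\ell}2\log(1+r)+\tfrac{1-\rho_\ell}2\log(1-r)=\rho_\ell r-\tfrac12r^2+O(\rho^4).
$$

By (1), a child with parent signs $x$ has conditional mean $\sum_m\rho_mx_m+e(x)$, where $e(x)=O(\rho^2)$. The joint density of each component relative to uniform is $1+O(\rho)$. So a non-root has correlation $\rho_m+O(\rho^2)$ with its $m$-th parent and $O(\rho^2)$ with every other predecessor.

We need one more order for $i_*$ and a root $j\le K$. Each sibling has correlation exactly $\rho_j$ with $j$, and the conditional mean of $j$ given the siblings is $O(\rho)$. Hence the correlation between $i_*$ and $j$ is $\rho_j\sum_m\rho_m+O(\rho^3)$.

### E. Maximizers and Gaps

Write $A_{\ell m}=\frac12\rho_\ell^2-\frac12(\rho_\ell-\rho_m)^2$. Adding the two coordinates gives the following scores for head $\ell$, up to $o(1)$.

| Pair $j<i$, with $i$ a non-root | Score under $\mathsf P_\nu$ |
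|---|---|
| $i\ne i_*$, $j=p(i)^m$ | $A_{\ell m}+O(\rho^3)$ |
| $i=i_*$, $j=p(i)^m$ | $A_{\ell m}-\Lambda_\nu+O(\rho^3)$ |
| $i=i_*$, $j\le K$ | $\rho_\ell\rho_j\sum_m\rho_m+O(\rho^4)$ |
| two siblings | $\log(1-\beta^2)+O(\rho^3)$ |
| different components | $0$ |

Here $A_{\ell m}=\frac12\rho^2+O(\zeta\rho^2)$, and $A_{\ell\ell}-A_{\ell m}=\frac12(\ell-m)^2\zeta^2\rho^2$. For small $\rho$, head $\ell$ prefers parent $\ell$ to every other parent by at least $\zeta^2\rho^2/3$. At $i\ne i_*$ it also prefers that parent to all non-parents, by at least $\rho^2/3$. It remains to compare parents with roots at $i_*$.

**Type (a).** Set $\rho^2=4b$. By (6), the parents of $i_*$ score at least $b/2$, while the roots score $O(b^{3/2})$. So both priors identify the graph, with $\zeta^2\rho^2/3\le\Delta\le\zeta^2\rho^2=4\zeta^2b$. The scores of each edge into $i_*$ differ by $\Lambda_1-\Lambda_0+o(1)\ge c_1b/2$. This exceeds $4\zeta^2b$ for small $\zeta$.

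**Type (b).** Set $\rho^2=\Lambda_0+\Lambda_1\in[c_1b,2b]$. The parents of $i_*$ then score

$$
(-1)^\nu\,\tfrac12(\Lambda_1-\Lambda_0)+O(\zeta b+b^{3/2})+o(1).
$$

This is at least $c_1b/4$ under $\mathsf P_0$ and at most $-c_1b/4$ under $\mathsf P_1$. So the parents win under $\mathsf P_0$, and the roots win under $\mathsf P_1$. Among the roots, node $K$ leads by at least $K\zeta\rho^3-O(\rho^4)-o(1)\ge\zeta\rho^3$.

In both types, $\rho$ is bounded below by a constant depending only on $K$, and hence so is $\Delta$. ∎

## Appendix D: Proofs of the Tightness Results

### A. Proof of Theorem IV.3

**Learning the kernel within one sequence.** Conditional on $\pi$ and all earlier nodes, every node takes each symbol with probability at least $\gamma/S$. This includes roots, whose conditional laws are averages of rows of $\pi$. We may therefore generate the sequence so that each node is independently *reset* to a uniform symbol with probability $\gamma$.

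Let $n$ be the number of non-roots. At least $n/(KL)$ of them have pairwise disjoint parent sets. So the number of occurrences of any parent tuple $x$ dominates a binomial variable with mean $\Omega(n/S^K)$.

Let $h$ be half that mean, rounded down. Let $\hat\pi(\cdot\mid x)$ be the empirical law of the first $h$ children with parent tuple $x$. These children can be generated by reading successive entries of an i.i.d. list with law $\pi(\cdot\mid x)$. For $\delta\le1/2$, Chernoff bounds give

$$
\max_{x,y}\big|\log\big(\hat\pi(y\mid x)/\pi(y\mid x)\big)\big|\le\delta\tag{7}
$$

except with probability $O(S^{K+1})\exp(-\Omega(\delta^2n/S^{K+1}))$. If some tuple occurs fewer than $h$ times, or some entry is below $\gamma/(2S)$, replace $\hat\pi$ by the uniform kernel.

**Stability of the score.** Assume (7). Both kernels admit resets with probability $\gamma'=\gamma/2$. Put $m=\lceil C'\log(S/\delta)\rceil$ for a large constant $C'$.

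Run the order-$K$ chain for $Km$ steps from the uniform law. Any $K$ consecutive resets erase the starting state, so the resulting law is within $(1-\gamma'^K)^m$ of the stationary law. Its probabilities are sums of products of $Km$ kernel entries, times a common constant. All stationary probabilities are at least $(\gamma'/S)^K$. Hence $|\log(M_{\hat\pi}/M_\pi)|=O(m\delta)$, and the same bound holds for the marginal kernels.

Now fix $j<i$. Replace every non-root at distance more than $m$ from both nodes by an independent uniform symbol. Under the natural coupling, $S_i$ is unchanged if all non-roots at some distance $r\in[m]$ from $i$ are reset. The same holds for $j$. So the pair law changes by at most $2(1-\gamma'^L)^m$, while its entries are at least $(\gamma'/S)^2$.

In the modified model, each pair probability is a nonnegative combination of products of $O(m)$ factors. Each factor is a kernel entry or a marginal of the stationary law. Therefore $|\log(\hat P_{ij}/P_{ij})|=O(m^2\delta)$. The logarithm in the KL score is $O(\log S)$ in absolute value, so

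$$
|\Phi^\ell_{ij}(\hat\pi)-\Phi^\ell_{ij}(\pi)|=O(m^2\delta\log S).
$$

Take $\delta=c\,\epsilon/\log^3(S/\epsilon)$ with $c$ small. Then $\Phi^\ell_{ij}(\hat\pi)$ is always $O(\log S)$, and its bias is at most $\epsilon/2$, including the failure event of (7). Average it over the sequences, and apply Hoeffding's inequality with a union bound over the at most $KT^2$ scores. ∎

### B. Proof of Theorem IV.4

**Lower bound.** Keep the sign kernel, draw $U$ from (3) with $b=1$, and replace (2) by

$$
\pi_U(y\mid x)=\tfrac1q\big(1+U_{x_1y}-U_{x_1\bullet}-U_{\bullet y}+U_{\bullet\bullet}\big),
$$

where $U_{\bullet\bullet}$ is the overall mean. For admissible $U$, this kernel has entries at least $1/(2q)$ and a uniform stationary law. The argument of Appendix C-B applies with $\lambda=4T/q^2+2/q$. It gives (4) with $S^2$ in place of $S^{K+1}$.

Head 1 gives the first parent the label score $q^{-2}\sum_{s,y}\varphi(q\pi_U(y\mid x_1=s))$. The function $\varphi$ is $O(\log q)$-Lipschitz on $[1/2,q]$. By Appendix C-A, the expected score is $\mathbb E\varphi(1-\bar u+\xi V_\nu)+o(1)$. By Lemma III.1, the two values differ by at least $\kappa c_0-o(1)$. For $\epsilon<\kappa c_0/3$, an accurate estimator distinguishes the priors, so

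$$
\log N^*\ge c''\min\{S^2/T,\sqrt S\}-O(\log S).
$$

This proves both lower bounds.

**Upper bound.** Pairs in different windows have score zero. For a pair within a window, read $(s,s')$ from positions $\ell$ and $K+1$ of the first window. It has law $\mu_\pi\pi^\ell$. It then suffices to estimate $\log p$ with small bias, for each of $p=P_{ij}(s,s')$, $\mu_\pi(s)$ and $\mu_\pi(s')$.

Let $n=T/(K+1)$. The other $n-1$ windows provide independent Bernoulli$(p)$ variables, and $p\ge(\gamma/S)^2$. Summing a Poisson$(n/4)$ number of them gives $X\sim\mathrm{Poisson}(x)$, where $x=np/4\ge x_0:=n\gamma^2/(4S^2)$. We account below for the event that too few windows are available.

Fix $B\ge1$ and put $t_0=B/x_0$. Since $x_0\le1$, Frullani's integral gives

$$
\log x=\int_0^{t_0}(e^{-t}-e^{-tx})\frac{dt}t+O(e^{-B}).\tag{8}
$$

For $t\le1$, the statistic $Y_t=(1-t)^X$ is unbiased for $e^{-tx}$. For $t>1$, follow [11] and set

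$$
Y_t=(1-t)^X\,\mathbb P(Q\ge X\mid X),
$$

where $Q$ is an independent Poisson variable with mean $r_t=B\sqrt{t_0/t}$. Then $|Y_t|\le\mathbb E\,t^Q\le e^{Bt_0}$. With $y=(t-1)x$, Taylor's formula gives

$$
\mathbb EY_t-e^{-tx}=e^{-x}\int_0^y\mathbb E\Big[\frac{(-z)^Q}{Q!}\Big]e^{z-y}\,dz .
$$

The inner expectation equals $e^{-r_t}J_0(2\sqrt{r_tz})$, and the Bessel function satisfies $|J_0|\le1$. So the bias of $Y_t$ is at most $e^{-r_t}$, and $\int_1^{t_0}e^{-r_t}\,dt/t\le2e^{-B}$.

Substitute $Y_t$ for $e^{-tx}$ in (8) and subtract $\log(n/4)$. The result estimates $\log p$ with bias $O(e^{-B})$. Its absolute value is at most $\exp(O(B^2S^2/T))+O(\log(n+X))$. If the Poisson sample size exceeds $n-1$, output zero. This event has probability $e^{-\Omega(n)}$, so by Cauchy–Schwarz it adds $o(1)$ bias when $T\ge S^{3/2}$.

Choose $B$ as a large constant depending on $\epsilon$. Hoeffding's inequality and a union bound show that $\exp(O(S^2/T))\log^3S$ sequences suffice. In the stated range, this is $\exp(O(S^2/T))$. ∎
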